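\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Optimal stability of phase retrieval with a reference point scatterer of one strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji, Liu and Zhang recover the far field pattern of a scatterer in $\R^n$ from phaseless data by adding a point scatterer at distance $\rho$ and giving it three different strengths. Their error bound is $C\eps+O(\rho^{(1-n)/2})$, which does not vanish with the noise level $\eps$. We show that one strength is enough, and that it gives the bound $C\eps+C\rho^{-c\sqrt\rho}$. For a fixed, sufficiently separated reference point we prove the bound $C\eps^{c/\ln\ln(1/\eps)}$, with no remainder and with data on any open set of directions. This modulus is optimal up to the value of $c$, however many strengths are used. For non-absorbing obstacles, three strengths give a Lipschitz estimate with no remainder.

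\vspace{.2in}
\noindent{\bf AMS subject classifications:} 35P25, 35R30, 78A46
\end{abstract}

\section{Introduction}

Most methods of inverse scattering take the complex far field pattern as their input, whereas many detectors record only its modulus. One remedy is to place a known object beside the target and to read the phase from the interference. This paper determines how stable that procedure is at a fixed frequency when the known object is a point scatterer.

We first describe the direct problems. Let $n\in\{2,3\}$, fix a wave number $k>0$, and let $\Sp$ be the unit sphere of $\R^n$. The target occupies a bounded Lipschitz open set $D$ with connected exterior and is illuminated by the plane wave $e_\theta(x):=e^{ik\theta\cdot x}$, $\theta\in\Sp$. For a medium, the total field $u=e_\theta+u^s$ solves
\begin{equation}\label{medium}
\Delta u+k^2(1+q)u=0\quad\mbox{in }\R^n,
\end{equation}
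where $q\in L^\infty(\R^n)$ vanishes outside $D$ and $\im q\ge0$. For an obstacle it solves
\begin{equation}\label{obstacle}
\Delta u+k^2u=0\quad\mbox{in }\R^n\setminus\ov D,\qquad u=0\quad\mbox{or}\quad\pa_\nu u+\lambda u=0\quad\mbox{on }\pa D,
\end{equation}
where $\lambda\in L^\infty(\pa D)$ and $\im\lambda\ge0$. In both cases $u^s$ satisfies the Sommerfeld radiation condition. The letter $D$ also stands for the scatterer with its coefficients. We call it \emph{non-absorbing} if it is sound-soft or if $q$, respectively $\lambda$, is real. Let $\Phi(x,y)$ be the radiating fundamental solution. Far field patterns are normalized so that $\Phi(\cdot,y)$ has the pattern $e^{-ik\hat x\cdot y}$, and $u_D^\infty(\hat x,\theta)$ is the pattern of $u^s$.

The modulus $|u^\infty_D|$ does not change when $D$ is translated \cite{KR}. Ji, Liu and Zhang \cite{JLZ} therefore add a point scatterer of strength $\tau\in\C$ at a known point $z_0$. With $u^\infty_{D\cup\{z_0\}}(\hat x,\theta,\tau)$ denoting the far field pattern of the enlarged system, they are led to the following problem.

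\medskip
{\bf (PR):\quad\em Recover $u^\infty_D$ from noisy values of $|u^\infty_{D\cup\{z_0\}}|$.}
\medskip

Let $D$ lie in the ball $B_R$ of radius $R$ about the origin, and put $\rho:=|z_0|$. The main stability result of \cite[Theorems 2.4 and 2.5]{JLZ} says that data for three strengths, with noise level $\eps$, determine $u_D^\infty$ for large $\rho$ up to an error
\begin{equation}\label{old}
C\eps+O\big(\rho^{\frac{1-n}2}\big).
\end{equation}
The second term comes from neglecting the interaction between $D$ and $z_0$. It remains for exact data, and it is inherited by the estimates for the scatterer in \cite[Theorem 2.6]{JLZ}.

The three-strength technique has since been applied to source problems \cite{JLZs} and to elastic waves \cite{JL}. Uniqueness at a fixed frequency was proved for incident fields that are superpositions of two waves \cite{XZZ,XZZ2,ZG}. For single plane waves, Novikov \cite{Nov} used known background scatterers at high energies. Novikov and Sivkin \cite{NS}, following an idea from holography \cite{Les}, showed that one sufficiently separated background scatterer suffices in that regime. Iterative methods for monochromatic data were developed in \cite{AHN} and, for a single cross section, in \cite{HNS}. More recently, \cite{NS26} gave asymptotic formulas for phase recovery with a distant spherical reference wave. Wang and Liao \cite{WL} proved H\"older stable phase recovery for real potentials from near field intensities of point sources, using the singularity of the Green function on the diagonal. We know of no estimate for {\bf (PR)} that tends to zero with the noise when $k$ and $z_0$ are fixed.

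We improve \eqref{old} in four ways. The a priori information is only the radius $R$ and a bound for the solution operator of the direct problem.
\begin{enumerate}[(1)]
\item With \emph{one} strength $\tau\ne0$, an explicit scheme recovers $u^\infty_D$ for large $\rho$ with error at most $C\eps+C\rho^{-c\sqrt\rho}$ (Theorem \ref{far}).
\item With one strength and any fixed $\rho>3R$, or two strengths and any fixed $\rho>R$, data on an arbitrary open set of directions determine $u_D^\infty$ with error at most $C\om(\eps)^c$ (Theorem \ref{fixed}). Here
\begin{equation}\label{omega}
\om(\eps):=\eps^{1/\ln\ln(1/\eps)}=e^{-L/\ln L},\qquad L:=\ln(1/\eps),\quad0<\eps<e^{-e}.
\end{equation}
The remainder then also disappears from the estimates for the scatterer (Theorem \ref{inverse}).
\item The bound in (2) is optimal up to the value of $c$, even if all strengths in a disc and all directions are used (Theorem \ref{lower}). In particular, the remainder in \eqref{old} cannot simply be deleted in a uniform estimate. The examples are absorbing media.
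\item For non-absorbing obstacles and three strengths it can be deleted, with a constant that depends on the obstacle (Theorem \ref{lip}).
\end{enumerate}

The proofs of (1) and (2) vary the incident direction instead of the strength. They rest on the principle of off-axis holography, used in \cite{Les,NS,HNS}, that the intensity is the sum of an image, a twin image and a central term. The twin image also appears in the sampling method of \cite{JLZ}. At a fixed frequency, separating these terms is a far field splitting problem in the sense of \cite{PFN,GS}. The image carries an unknown factor caused by the interaction, and we determine this factor from the image itself. The proof of (3) uses Mandache's device \cite{Man} of potentials with one-sided angular spectrum.

Section \ref{pre} contains an exact formula for the data and the tools from analytic continuation. Phase retrieval with one strength is studied in Section \ref{one}. Section \ref{opt} proves optimality, and Section \ref{loss} treats non-absorbing obstacles.

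\section{Preliminaries}\label{pre}

Throughout, $\ov D\subset B_R$ and $\rho=|z_0|>R$. The positive constants $C,c$ and the exponents $\gamma\in(0,1)$ may change from line to line. For functions of directions, $\|\cdot\|_\infty$ is the supremum over $\Sp$ or $\Sp\times\Sp$.

\subsection{The scattering system with a point scatterer}

Let $\cH$ be the closed subspace of $L^2(B_R)$ formed by the solutions of $\Delta\phi+k^2\phi=0$. Each $\phi\in\cH$ may serve as an incident field, and we write $u^s_\phi$ for the field scattered by $D$. For $r<R$ with $\ov D\subset B_r$, set
\[
T(\phi,\psi):=[u^s_\phi,\psi],\quad\phi,\psi\in\cH,\qquad\mbox{where}\quad[u,w]:=\int_{\pa B_r}(u\,\pa_\nu w-w\,\pa_\nu u)\,ds.
\]
This does not depend on $r$. By the well-posedness of the direct problem \cite{CK} and interior regularity, there is $M$ with
\begin{equation}\label{M}
|T(\phi,\psi)|\le M\|\phi\|_{L^2(B_R)}\|\psi\|_{L^2(B_R)}.
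\end{equation}
We denote by $\cA(R,M)$ the class of all media and obstacles with $\ov D\subset B_R$ that satisfy \eqref{M}. By the Riesz theorem,
\begin{equation}\label{h}
T(\phi,\psi)=\int_{B_R}h_\phi\,\psi\,dy,\qquad\|h_\phi\|_{L^2(B_R)}\le M\|\phi\|_{L^2(B_R)}.
\end{equation}

Put $\Phi_0:=\Phi(\cdot,z_0)\in\cH$ and $E(\theta):=e^{ikz_0\cdot\theta}$. We use the model of \cite[Section 2]{JLZ}: the point scatterer radiates $\tau E(\theta)\Phi_0$, and $D$ scatters both this wave and $e_\theta$. A model with repeated interaction is covered in Remark \ref{FL}. It is convenient to reverse the observation direction and to write
\begin{gather*}
f(\xi,\theta):=u_D^\infty(-\xi,\theta),\qquad A(\xi,\theta,\tau):=u^\infty_{D\cup\{z_0\}}(-\xi,\theta,\tau),\\
a(\xi):=T(e_\xi,\Phi_0),\qquad v(\xi):=E(\xi)+a(\xi).
\end{gather*}
When two scatterers $D_1,D_2$ are compared, these functions carry the index $1$ or $2$.

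\begin{lemma}
The form $T$ is symmetric, $f(\xi,\theta)=T(e_\xi,e_\theta)$, and
\begin{equation}\label{A}
A(\xi,\theta,\tau)=f(\xi,\theta)+\tau v(\xi)E(\theta).
\end{equation}
\end{lemma}

\begin{proof}
By Green's formula the bracket $[\cdot,\cdot]$ vanishes for two total fields, for two incident fields and for two radiating fields. Hence $[u^s_\phi,\psi]+[\phi,u^s_\psi]=0$, which is the symmetry. By Green's representation, the far field pattern of $u^s_\phi$ at $-\xi$ is $T(\phi,e_\xi)$. Taking $\phi=e_\theta$ gives the formula for $f$. Taking $\phi=e_\theta+\tau E(\theta)\Phi_0$ and adding the pattern $\tau E(\theta)E(\xi)$ of the point scatterer gives \eqref{A}.
\end{proof}

On $\cA(R,M)$ we have $|f|\le C$ and $|a|\le C\rho^{(1-n)/2}$, uniformly in $z_0$. The term $\tau a(\xi)E(\theta)$ of \eqref{A} is the one neglected in \eqref{old}. Keeping it, we get
\begin{equation}\label{I}
|A|^2=\ov{\tau v(\xi)E(\theta)}\,f+\big(|f|^2+|\tau v(\xi)|^2\big)+\tau v(\xi)E(\theta)\ov f.
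\end{equation}

Let $e_\theta^N$ be the Jacobi--Anger expansion of $e_\theta$, truncated after the spherical harmonics of degree $N\ge1$. It is an entire solution of the Helmholtz equation, and a polynomial of degree at most $N$ in $\theta$. The bound $|J_\nu(t)|\le(t/2)^\nu/\Gamma(\nu+1)$ gives, for every $b>0$,
\begin{equation}\label{JA}
|e_\theta(y)-e^N_\theta(y)|\le(C_b/N)^N,\qquad|y|\le b,\quad\theta\in\Sp.
\end{equation}

\subsection{Propagation of smallness}

We use the classical two-constants theorem in the following form.

\begin{lemma}\label{two}
Let $\Omega$ be a connected complex manifold of dimension $d$ and let $K\subset\Omega$ be compact. Let $U\subset\Omega$ be, in some holomorphic chart, a nonempty open subset of $\R^d$. There are $C$ and $\gamma$ such that every bounded holomorphic function $g$ on $\Omega$ satisfies
\[
\sup_K|g|\le C\|g\|_{L^2(U)}^\gamma\Big(\sup_\Omega|g|\Big)^{1-\gamma}.
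\]
\end{lemma}

\begin{proof}
Let $\sup_\Omega|g|=1$. Cauchy's estimate bounds $\nabla g$ locally, so $|g|\le C\|g\|_{L^2(U)}^{2/(d+2)}$ on a small closed cube in $U$. Apply the two-constants theorem for a disc slit along a segment in each variable in turn. This gives a bound of the same type on a polydisc. The three circles theorem carries it to $K$ along finitely many chains of coordinate balls.
\end{proof}

Let $\Omega_0:=\{\zeta\in\C^n:\zeta\cdot\zeta=1,\ |\im\zeta|<1\}$. This is a connected, bounded, rotation invariant complex neighborhood of $\Sp$, and $e_\zeta\in\cH$ for $\zeta\in\Omega_0$. Thus $f,a,v,E$ and $A$ extend holomorphically to $\Omega_0$ or $\Omega_0\times\Omega_0$. For fixed $z_0$ and $\tau$ the extensions are bounded uniformly on $\cA(R,M)$. The same holds for the complex conjugates, since $\ov g$ extends as $\ov{g(\ov\zeta)}$.

\begin{lemma}\label{div}
Let $g,J$ be holomorphic and bounded by $C_0$ on $\Omega_0$, and let $\|J\|_\infty\ge c_0>0$. Then $\|g\|_\infty\le C\|gJ\|_\infty^\gamma$, where $C,\gamma$ depend only on $n,C_0,c_0$.
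\end{lemma}

\begin{proof}
By Cauchy's estimate, $|J|\ge c_0/2$ on a spherical cap whose radius depends only on $n,C_0,c_0$. Rotate this cap to a fixed position and apply Lemma \ref{two}.
\end{proof}

\subsection{Splitting of far field patterns}

For a compactly supported complex measure $\mu$, put $\hat\mu(\theta):=\int e_\theta\,d\mu$. The next lemma combines the far field to near field estimate of Isakov and Bushuyev \cite{Isa,Bus} with splitting by Green's formula, as in \cite{PFN}. We include a proof of the version we need.

\begin{lemma}\label{split}
Let $K_1,K_2,K_3$ be disjoint closed balls, and let $K'$ be a closed ball that contains $K_1$ in its interior and does not meet $K_2\cup K_3$. Let $\mu_j$ be a measure on $K_j$ of total variation at most $C_0$. If $\|\hat\mu_1+\hat\mu_2+\hat\mu_3\|_\infty\le\eps<e^{-e}$, then
\[
\Big|\int\phi\,d\mu_1\Big|\le C\om(\eps)^c\|\phi\|_{C^1(K')}
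\]
for every solution $\phi$ of the Helmholtz equation near $K'$. The constants depend only on $k$, $C_0$ and the balls.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Let $\mu:=\mu_1+\mu_2+\mu_3$ and $w:=\int\Phi(\cdot,y)\,d\mu(y)$. The far field pattern of $w$ is $\hat\mu(-\hat x)$. Choose $b$ so that all the balls lie in $B_{b-1}$, and let $b\le r\le b+1$.

The component of degree $l$ of $\hat x\mapsto w(r\hat x)$ is that of the far field pattern multiplied by $H^{(1)}_{l+n/2-1}(kr)$ and by a uniformly bounded factor. The recurrence relation for Hankel functions bounds these multipliers by $(CN)^N$ for $l\le N$. Moreover, for $|y|\le b-1$, $\Phi(r\hat x,y)$ is a function of $\hat x\cdot y/|y|$ which is holomorphic and bounded in a fixed neighborhood of $[-1,1]$. It therefore lies within $Ce^{-cN}$ of a polynomial of degree $N$ in $\hat x$, and this bounds the components of degree greater than $N$. Hence
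\[
\|w\|_{L^2(b<|x|<b+1)}\le(CN)^N\eps+Ce^{-cN}.
\]
For $N=\lfloor L/(2\ln L)\rfloor$ the right side is at most $\eps^{1/2}+C\om(\eps)^c\le C\om(\eps)^c$.

The complement of $K_1\cup K_2\cup K_3$ is connected. It has a relatively compact connected open subset that contains $\pa K'$ and the above shell. The function $w$ is holomorphic and uniformly bounded in a fixed complex neighborhood of this subset. Lemma \ref{two} and Cauchy's estimate give $|w|+|\nabla w|\le C\om(\eps)^c$ on $\pa K'$. Since $(\Delta+k^2)w=-\mu_1$ near $K'$,
\[
\int\phi\,d\mu_1=\int_{\pa K'}(w\,\pa_\nu\phi-\phi\,\pa_\nu w)\,ds,
\]
and the lemma follows.
\end{proof}

\section{Phase retrieval with one scattering strength}\label{one}

\subsection{A distant reference point}

When $\rho$ is large, $E$ runs through the whole unit circle on arcs where $f$ is almost constant. Three nearby directions can then do the work of three strengths.

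\begin{lemma}\label{carrier}
Let $N\ge1$ and $k\rho\ge700N^2$. Any polynomials $Q_{-1},Q_0,Q_1$ of degree at most $N$ on $\Sp$ satisfy
\[
\max_j\|Q_j\|_\infty\le2\big\|E^{-1}Q_{-1}+Q_0+EQ_1\big\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $S$ be the norm on the right, and let $m=|Q_{j_*}(\theta_*)|$ be the maximum on the left. Parametrize a great circle through $z_0/\rho$ and $\theta_*$ by the angle $t$, so that $E=e^{ik\rho\cos t}$ and $\theta_*$ corresponds to some $t_*\in[0,\pi]$. Take an interval in $[0,\pi]$ of length $h=1/(6N)$ containing $t_*$. On it, $k\rho\cos t$ varies by at least $k\rho(1-\cos h)\ge k\rho h^2/3>2\pi$. So $E$ takes there each of the cube roots of unity $\zeta_1,\zeta_2,\zeta_3$.

By Bernstein's inequality for trigonometric polynomials, $|Q_j-Q_j(\theta_*)|\le Nhm=m/6$ on this interval. Therefore $|\sum_j\zeta_l^jQ_j(\theta_*)|\le S+m/2$ for $l=1,2,3$. Since
\[
Q_{j_*}(\theta_*)=\frac13\sum_{l=1}^3\zeta_l^{-j_*}\sum_{j=-1}^1\zeta_l^jQ_j(\theta_*),
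\]
we obtain $m\le S+m/2$.
\end{proof}

This leads to a scheme that uses no knowledge of the target. Fix $\tau\ne0$ and assume $k\rho\ge2800$. The numerical constants have not been optimized.

\medskip
{\bf One-Strength Phase Retrieval Scheme.}
\begin{enumerate}[(1)]\itshape
\item Record a measurement $\mathcal M^\eps(\xi,\theta)$ of $|A(\xi,\theta,\tau)|$. Let $N$ be the largest integer with $700N^2\le k\rho$.
\item Among polynomials $P_{lj}(\xi,\theta)$ of degree at most $N$ in each of $\xi$ and $\theta$, minimize
\[
\Big\|(\mathcal M^\eps)^2-\sum_{l,j=-1}^1E(\xi)^lE(\theta)^jP_{lj}\Big\|_\infty.
\]
\item Return $f^\eps:=P_{-1,-1}/\ov\tau$.
\end{enumerate}
Step (2) is a best approximation problem in a finite dimensional linear space, so a minimizer exists.

\begin{theorem}\label{far}
Let $D\in\cA(R,M)$, $\tau\ne0$, $k\rho\ge2800$ and $\|\mathcal M^\eps-|A(\cdot,\cdot,\tau)|\|_\infty\le\eps\le1$. Then
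\[
\big|f^\eps(-\hat x,\theta)-u_D^\infty(\hat x,\theta)\big|\le C\eps+C\rho^{-c\sqrt\rho},\qquad\hat x,\theta\in\Sp,
\]
where $C$ and $c$ depend only on $n,k,R,M,\tau$.
\end{theorem}

\begin{proof}
Let $N':=\lfloor N/2\rfloor\ge1$ and
\begin{equation}\label{tilde}
\tilde f:=T(e_\xi^{N'},e_\theta^{N'}),\qquad\tilde a:=T(e_\xi^{N'},\Phi_0),\qquad\tilde A:=\tilde f+\tau\big(E(\xi)+\tilde a(\xi)\big)E(\theta).
\end{equation}
By \eqref{M} and \eqref{JA}, these differ from $f,a,A$ by at most $\eta:=(C/N')^{N'}$, uniformly in $z_0$. As in \eqref{I}, $|\tilde A|^2=\sum E(\xi)^lE(\theta)^j\tilde P_{lj}$ with polynomials $\tilde P_{lj}$ admissible in step (2), and $\tilde P_{-1,-1}=\ov\tau\tilde f$. The residual of this choice is at most $C(\eps+\eta)$, and hence so is that of the minimizer. Thus
\[
\Big\|\sum E(\xi)^lE(\theta)^j(P_{lj}-\tilde P_{lj})\Big\|_\infty\le C(\eps+\eta).
\]
Applying Lemma \ref{carrier} in $\theta$ and then in $\xi$ gives $\|P_{-1,-1}-\ov\tau\tilde f\|_\infty\le C(\eps+\eta)$. Finally, $N'$ is comparable to $\sqrt\rho$, so $\eta\le C\rho^{-c\sqrt\rho}$.
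\end{proof}

\subsection{A fixed reference point}

We now keep $z_0$ fixed and let the noise tend to zero. The interaction is not assumed to be weak.

\begin{theorem}\label{fixed}
Let $W\subset\Sp\times\Sp$ be open and nonempty. Assume that either
\begin{enumerate}[(i)]
\item $\rho>3R$ and $\mathcal T=\{\tau_1\}$ with $\tau_1\ne0$, or
\item $\rho>R$ and $\mathcal T=\{\tau_1,\tau_2\}$ with $\tau_1\ne\tau_2$.
\end{enumerate}
If $D_1,D_2\in\cA(R,M)$, $0<\eps<e^{-e}$ and
\begin{equation}\label{data}
\Big\||u^\infty_{D_1\cup\{z_0\}}(\cdot,\cdot,\tau)|-|u^\infty_{D_2\cup\{z_0\}}(\cdot,\cdot,\tau)|\Big\|_{L^2(W)}\le\eps,\qquad\tau\in\mathcal T,
\end{equation}
then
\begin{equation}\label{main}
\|u^\infty_{D_1}-u^\infty_{D_2}\|_\infty\le C\om(\eps)^c=C\eps^{c/\ln\ln(1/\eps)}.
\end{equation}
The constants depend only on $n,k,R,M,z_0,\mathcal T$ and $W$.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small. Lemma \ref{two} on $\Omega_0\times\Omega_0$ gives $\||A_1|^2-|A_2|^2\|_\infty\le C\eps^\gamma$ for $\tau\in\mathcal T$, and $\om(C\eps^\gamma)\le\om(\eps)^{\gamma/2}$. We write $O(\om^c)$ for quantities bounded by $C\om(\eps)^c$ uniformly in the directions.

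\emph{Step 1: the image.} Fix $\xi$ and regard the three terms of \eqref{I} as functions of $\theta$. By \eqref{h}, they are the transforms of measures of bounded total variation on
\[
K_1=\ov{B_R}-z_0,\qquad K_2=\ov{B_{2R}},\qquad K_3=\ov{B_R}+z_0.
\]
The first measure has the density $\ov{\tau v(\xi)}\,h_{e_\xi}(y+z_0)$. In case (i) these balls are disjoint. In case (ii) we subtract the identities \eqref{I} for $\tau_1$ and $\tau_2$. This replaces $\tau$ by $\tau_1-\tau_2$ in the outer terms and makes the middle term independent of $\theta$. The middle measure is then a point mass at the origin, and we take for $K_2$ a small ball about the origin, disjoint from $K_1$ and $K_3$.

Apply Lemma \ref{split} to the differences of the measures for $D_1$ and $D_2$. As test functions take $e_\theta(y+z_0)$ and $\Phi_0(y+z_0)$. The second is allowed because its singularity $y=0$ lies in $K_2$. We obtain
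\begin{align}
\ov{v_1(\xi)}f_1(\xi,\theta)-\ov{v_2(\xi)}f_2(\xi,\theta)&=O(\om^c),\label{vf}\\
\ov{v_1(\xi)}a_1(\xi)-\ov{v_2(\xi)}a_2(\xi)&=O(\om^c).\label{va}
\end{align}

\emph{Step 2: the interaction factor.} Write $\ov Ea_j=x_j+iy_j$ with real functions $x_j,y_j$ on $\Sp$. Then $\ov{v_j}a_j=x_j+x_j^2+y_j^2+iy_j$. The imaginary part of \eqref{va}, and then its real part, give
\begin{equation}\label{xy}
y_1-y_2=O(\om^c),\qquad(x_1-x_2)(1+x_1+x_2)=O(\om^c).
\end{equation}
We claim that there is $c_0>0$, uniform on $\cA(R,M)$, such that
\begin{equation}\label{nondeg}
\|1+x_1+x_2\|_\infty\ge c_0,\qquad\|v_1\|_\infty\ge\|1+x_1\|_\infty\ge c_0.
\end{equation}
Indeed, $a(\xi)=\int h_{\Phi_0}e_\xi\,dy$ by symmetry. Hence each of $1+x_1+x_2$ and $1+x_1$ is the transform of the unit mass at the origin plus measures of bounded total variation on $\ov{B_R}\pm z_0$. Suppose that one of them has norm at most $\eta<e^{-e}$. Lemma \ref{split}, with the unit mass as $\mu_1$ and a plane wave as $\phi$, gives $1\le C\om(\eta)^c$. So $\eta$ is bounded below, which proves \eqref{nondeg}.

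By \eqref{xy}, \eqref{nondeg} and Lemma \ref{div}, $x_1-x_2=O(\om^c)$. Therefore $v_1-v_2=O(\om^c)$.

\emph{Step 3: division.} Now \eqref{vf} gives $\ov{v_1(\xi)}(f_1-f_2)(\xi,\theta)=O(\om^c)$. For each $\theta$, apply Lemma \ref{div} in $\xi$ with $J=\ov{v_1}$. This proves \eqref{main}.
\end{proof}

Thus every scatterer in $\cA(R,M)$ that fits the data within the noise level has a far field pattern within $C\om(\eps)^c$ of the true one.

\begin{remark}\label{FL}
In the Foldy--Lax model the point scatterer also responds to the field scattered by $D$. Then \eqref{A} becomes
\[
A=f+\tau s\,v(\xi)v(\theta),\qquad s:=\big(1-\tau T(\Phi_0,\Phi_0)\big)^{-1}.
\]
Case (i) of Theorem \ref{fixed} remains true for scatterers with $|\tau T(\Phi_0,\Phi_0)|\le1/2$, for which $|s|\le2$ and $\re s\ge2/3$. To see this, put $v':=sv$, $\phi_\xi:=e_\xi+\tau v'(\xi)\Phi_0$, $f':=T(\phi_\xi,e_\theta)$ and $a':=T(\phi_\xi,\Phi_0)$. Then $A=f'+\tau v'(\xi)E(\theta)$ and $v'=E+a'$, so the proof applies to the primed functions. The only change is that the point masses used for \eqref{nondeg} are now $\re(s_1+s_2)-1\ge1/3$ and $\re s_1\ge2/3$. Hence $f'_1-f'_2$ and $v'_1-v'_2$ are $O(\om^c)$. The latter is the transform of the mass $s_1-s_2$ at $z_0$ plus a measure on $\ov{B_R}$, so Lemma \ref{split} has to be applied once more. Used as stated, with noise level $C\om^c$, it would lose a factor $\ln L$ in the exponent. To avoid this, we argue as follows.

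Step 1 holds for every test function $\psi(y+z_0)$ with $\psi$ in a bounded family of solutions on a fixed neighborhood of $\ov{B_R}$, and so does Step 3. Take $\psi=\Phi(\cdot,x)$, with $x$ in a compact set outside $\ov{B_R}$. This shows that
\[
G(\xi,x):=T\big(e_\xi,\Phi(\cdot,x)\big)+\tau v'(\xi)\,T\big(\Phi_0,\Phi(\cdot,x)\big)
\]
is determined up to $O(\om^c)$, but it still leaves a splitting in the variable $\xi$. We therefore record only what this argument proves. In the Foldy--Lax model, the complex pattern $A$ of the enlarged system satisfies the estimate $\|A_1-A_2\|_\infty\le C\om(\eps)^c$, and it is in this sense that case (i) carries over. For $f=f'-\tau v'(\xi)(v'/s-E)(\theta)$ we obtain the slightly weaker bound $C\exp(-cL/(\ln L)^2)$. This remark is not used below.
\end{remark}

\subsection{Stability estimates for the scatterer}

We return to the model \eqref{A}. Let $\delta$ be the right side of \eqref{main}. Then $|\ln\delta|\ge cL/\ln L$ for small $\eps$. So any estimate $C|\ln\delta|^{-\alpha}$ for phased data on a subclass of $\cA(R,M)$ yields the estimate $C(\ln L/L)^\alpha$ for phaseless data, with no remainder. We spell this out for media.

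\begin{theorem}\label{inverse}
Let $n=3$, $s>3/2$, $|z_0|>3$, $\tau\ne0$ and $0<\alpha<\frac{2s-3}{2s+3}$. Let $q_1,q_2>-1$ be real, supported in $B_1$, and satisfy $\|q_j\|_{H^s}\le C_q$. If \eqref{data} holds for the single strength $\tau$, then
\[
\|q_1-q_2\|_{L^\infty}\le C\big(\ln(1/\eps)\big)^{-\alpha},
\]
where $C$ does not depend on $q_1$, $q_2$ or $\eps\in(0,e^{-e})$.
\end{theorem}

\begin{proof}
These contrasts form a relatively compact subset of $C(\ov{B_1};\R)$, and the inverse of the Lippmann--Schwinger operator depends continuously on $q$. They therefore lie in one class $\cA(R,M)$ with $1<R<|z_0|/3$. By H\"ahner and Hohage \cite[Theorem 1.2]{HH}, for every $0<\alpha'<\frac{2s-3}{2s+3}$ and small $\delta$, the bound $\|f_1-f_2\|_{L^2}\le\delta$ implies $\|q_1-q_2\|_{L^\infty}\le C|\ln\delta|^{-\alpha'}$. Choose $\alpha'>\alpha$ and use Theorem \ref{fixed}.
\end{proof}

The range of exponents is the same as in the cited estimate for phased data.

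\section{Optimality of the stability estimate}\label{opt}

By \eqref{A}, multiplying both $f$ and $v$ by $e^{i\alpha}$ leaves the phaseless data unchanged for every strength. We construct two media that are related in this way up to an error $(C/N)^N$, with $\alpha$ only exponentially small in $N$. In this section $z_0$ and an integer $p\ge0$ are fixed, and constants may depend on them but not on $N\ge1$.

\subsection{Two lower bounds}

Choose coordinates in which $z_0$ lies on the positive $y_1$-axis, and write $y_1+iy_2=se^{i\varphi}$. By the \emph{frequencies} of a function we mean those of its Fourier series in $\varphi$. Let $\Pi$ be the projection onto the frequencies less than $-2N$.

Let $Y_{lm}$ be the orthonormal spherical harmonics of degree $l$ and frequency $m$, where $|m|\le l$ for $n=3$ and $|m|=l$ for $n=2$. With $\nu=l+n/2-1$, put
\[
\psi_{lm}(y):=\psi_l(|y|)Y_{lm}(y/|y|),\qquad\psi_l(r):=r^l\phi_l(r),\qquad\phi_l(r):=\Gamma(\nu+1)\Big(\frac2{kr}\Big)^\nu J_\nu(kr).
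\]
Let $\cH_N\subset\cH$ be the span of the $\psi_{lm}$ with $l\le N$. It contains $e_\theta^N$ and is closed under conjugation. The power series of $J_\nu$ shows that $\phi_l$ is even and entire, with $|\phi_l(z)-1|\le e^{k^2|z|^2/4}-1$. In particular $\phi_l\ge1/2$ on an interval $[0,r_0]$ independent of $l$. Also, $|y|^lY_{lm}$ is a polynomial of degree $l$ bounded by $C(l+1)$ on the unit ball, and so it is bounded by $C_K^{l+1}$ on any compact $K\subset\C^n$.

Let $B:=B_{R/4}$, and let $|\mathbf c|$ denote the Euclidean norm of a coefficient vector. By the above and by orthogonality, $u=\sum c_{lm}\psi_{lm}\in\cH_N$ satisfies
\begin{equation}\label{basic}
\|u\|_{L^2(B)}\ge C^{-N}|\mathbf c|,\qquad\sup_K|u|\le C_K^N|\mathbf c|.
\end{equation}

\begin{lemma}\label{indep}
For all coefficient vectors $\mathbf c$,
\begin{align}
\Big\|\sum_{l\le N}c_l\psi_l(|\cdot|)^2\Big\|_{L^2(B)}&\ge C^{-N}|\mathbf c|,\label{ind1}\\
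\Big\|\sum_{l\le N}\sum_mc_{lm}\Pi(\Phi_0\psi_{lm})\Big\|_{L^2(B)}&\ge C^{-N}|\mathbf c|.\label{ind2}
\end{align}
\end{lemma}

\begin{proof}
Let $|\mathbf c|=1$. For \eqref{ind1}, put $g(z):=\sum c_lz^{2l}\phi_l(z)^2$. The Taylor coefficients of the $\phi_l^2$ are uniformly bounded, and $\phi_l(0)=1$. Comparing coefficients of $z^{2j}$ gives $|c_j|\le\sup_{|z|\le1}|g|+C\sum_{l<j}|c_l|$. By induction, $1\le C^N\sup_{|z|\le1}|g|$. Since $|g|\le C^N$ for $|z|<2$, Lemma \ref{two} with $U=(R/8,R/4)$ yields $1\le C^N\|g\|_{L^2(U)}^\gamma$. This proves \eqref{ind1}.

For \eqref{ind2} we use the branching of $\Phi_0$ in the complex domain. (A different branching argument for the distance function appears in \cite{WL}.) Let $u:=\sum c_{lm}\psi_{lm}$ and $F:=\Phi_0u$. Write $t=e^{i\varphi}$ and $\sigma=(s,y_3)$, omitting $y_3$ if $n=2$. For points of $B$ with $s>0$,
\[
|y-z_0|^2=d(t):=\rho^2+s^2+y_3^2-\rho s(t+t^{-1})=\frac{\rho s}{t_0}(1-t_0t)(1-t_0/t),
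\]
where $t_0=t_0(\sigma)\in(0,1)$ is continuous in $\sigma$. Moreover $\Phi_0=\Psi_1(d)\ell(d)+\Psi_2(d)$ with entire functions $\Psi_1,\Psi_2$, where
\[
\Psi_1(d)=-\frac{J_0(k\sqrt d)}{4\pi},\quad\ell(d)=\ln d\quad(n=2),\qquad
\Psi_1(d)=\frac{\cos(k\sqrt d)}{4\pi},\quad\ell(d)=d^{-1/2}\quad(n=3).
\]
So for fixed $\sigma$, $F$ is holomorphic in the annulus $t_0<|t|<1/t_0$, and it continues along every path that avoids $0$, $t_0$ and $1/t_0$.

Fix such a $\sigma_*$ with $\Psi_1(d(1))\ne0$, and fix $r_1\in(1,1/t_0)$. Take a loop in $0<|t|<r_1$, based at $t=1$, that winds once around $t_0$ and does not wind around $0$. Cover it by a chain of discs whose closures lie in $\{0<|t|<r_1\}\setminus\{t_0\}$. Let the first and the last be the same small disc about $1$. The same $r_1$ and the same chain serve for all $\sigma$ in a small neighborhood $\Sigma$ of $\sigma_*$.

By \eqref{basic}, $|F|\le C^N$ on $|t|=1$, on $|t|=r_1$, and along the chain. The Laurent coefficients of $F$ therefore satisfy $|F_j|\le C^N\min(1,r_1^{-j})$. Hence
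\[
F-\Pi F=\sum_{j\ge-2N}F_jt^j
\]
is single valued and holomorphic in $0<|t|<r_1$, and it is bounded by $C^N$ on the discs. It follows that $\Pi F$ continues along the chain with the bound $C^N$, and that it has the same increment around the loop as $F$. Since $d$ winds once around $0$, this increment is $\pm2\pi i\Psi_1(d)u$ for $n=2$ and $-2\Psi_1(d)d^{-1/2}u$ for $n=3$. The factor of $u$ is bounded away from zero for $\sigma\in\Sigma$ and $|\varphi|<\varphi_0$, if $\Sigma$ and $\varphi_0$ are small.

Lemma \ref{two}, applied along the chain, bounds both branches of $\Pi F$ near $t=1$. Consequently
\[
|u(\sigma,\varphi)|\le C^N\|\Pi F(\sigma,\cdot)\|^\gamma_{L^2(0,2\pi)},\qquad\sigma\in\Sigma,\quad|\varphi|<\varphi_0.
\]
These points form a fixed open set $U\subset B$. Integration and H\"older's inequality give $\|u\|_{L^2(U)}\le C^N\|\Pi F\|^\gamma_{L^2(B)}$. On the other hand, \eqref{basic} and Lemma \ref{two} for the entire function $u$ give $C^{-N}\le\|u\|_{L^2(B)}\le C^N\|u\|^\gamma_{L^2(U)}$. Together these prove \eqref{ind2}.
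\end{proof}

\subsection{Construction of the media}

Let $G$ be the operator on $L^2(B_R)$ with kernel $k^2\Phi$. For a medium with small $\|q\|_{L^\infty}$, the form $T$ is given by the Born series
\begin{equation}\label{born}
T_q(\phi,\psi)=k^2\sum_{j\ge0}\int_{B_R}\psi\,q\,(Gq)^j\phi\,dy.
\end{equation}
Define the vectors
\[
\cF_1(q):=\big(T_q(\psi_{ll},\ov{\psi_{ll}})\big)_{l\le N},\qquad\cF_2(q):=\big(T_q(\psi_{lm},\Phi_0)\big)_{l\le N,\,m},\qquad\mathbf b:=\big(\psi_{lm}(z_0)\big)_{l\le N,\,m}.
\]
Let $X_1$ consist of the radial functions in $C_c^\infty(B_{R/2})$. Let $X_2$ consist of the functions in $C_c^\infty(B_{R/2})$ whose frequencies all exceed $2N$. Fix a radial $\chi_0\in C_c^\infty(B_R)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B_{R/2}$.

\begin{lemma}\label{solve}
There is $C_*\ge8$ such that the following holds for large $N$, with
\[
\Lambda:=C_*^N,\qquad\beta:=\Lambda^{-3},\qquad q_0:=i\beta\chi_0.
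\]
\begin{enumerate}[(a)]
\item We have $|\mathbf b|\le\Lambda$, and $|\cF_j(q)-\cF_j(q')|\le\Lambda\|q-q'\|_{L^\infty}$ whenever $|q|,|q'|\le2\beta$.
\item For $j=1,2$ and every vector $\mathbf y$ with $|\mathbf y|\le\beta/(2\Lambda)$, there is $w\in X_j$ such that $\cF_j(q_0+w)=\cF_j(q_0)+\mathbf y$ and $\|w\|_{C^p}\le2\Lambda|\mathbf y|\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cF_j=\mathcal L_j+\mathcal N_j$, where $\mathcal L_j$ comes from the linear term of \eqref{born}. For large $C_*$, \eqref{basic} and \eqref{born} give (a), and also
\begin{equation}\label{quad}
|\mathcal N_j(q)-\mathcal N_j(q')|\le4\beta\Lambda\|q-q'\|_{L^\infty},\qquad|q|,|q'|\le2\beta.
\end{equation}

Let $(g_i)$ be the family $(\psi_l(|\cdot|)^2)$ if $j=1$, and the family $(\Pi(\Phi_0\psi_{lm}))$ if $j=2$. For $w\in X_j$, the vector $\mathcal L_jw$ is a fixed positive multiple of $(\int wg_i\,dy)_i$. The $g_i$ are smooth, with $\|g_i\|_{C^p(B_{R/2})}\le C^N$. For $j=2$ this follows from Sobolev embedding, because $\Pi$ is an orthogonal projection in every Sobolev space on $B_{R/2}$ with its rotation invariant norm.

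Fix a radial $\chi\in C_c^\infty(B_{R/2})$ with $\chi\ge0$ and $\chi=1$ on $B$. The functions $\chi\ov{g_i}$ belong to $X_j$. By Lemma \ref{indep}, the Gram matrix $(\int\chi g_i\ov{g_{i'}}\,dy)$ has an inverse of norm at most $C^N$. Hence $\mathcal L_j$ has a linear right inverse $\mathcal R_j$ with values in $X_j$, and $\|\mathcal R_j\mathbf c\|_{C^p}\le\Lambda|\mathbf c|$ if $C_*$ is large.

For $w=\mathcal R_j\mathbf c$, the equation in (b) reads
\[
\mathbf c=\mathbf y-\mathcal N_j(q_0+\mathcal R_j\mathbf c)+\mathcal N_j(q_0).
\]
On the ball $|\mathbf c|\le2|\mathbf y|$ the right side has Lipschitz constant at most $4\beta\Lambda^2\le1/2$, by \eqref{quad}. Its value at $0$ is $\mathbf y$. It is therefore a contraction of this ball, and its fixed point proves (b).
\end{proof}

\begin{theorem}\label{lower}
Let $|z_0|>R$, $M>0$, $\eta>0$, and let $p\ge0$ be an integer. There is $C$ such that, for every sufficiently small $\eps$, there are media $D_1,D_2\in\cA(R,M)$ with contrasts $q_j\in C_c^\infty(B_R)$, $\im q_j\ge0$, $\|q_j\|_{C^p}\le\eta$, for which
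\[
\Big\||u^\infty_{D_1\cup\{z_0\}}(\cdot,\cdot,\tau)|-|u^\infty_{D_2\cup\{z_0\}}(\cdot,\cdot,\tau)|\Big\|_\infty\le(1+|\tau|)\eps\qquad\mbox{for all }\tau\in\C,
\]
and
\[
\|u^\infty_{D_1}-u^\infty_{D_2}\|_\infty\ge\om(\eps)^C.
\]
\end{theorem}

\begin{proof}
Let $N:=\lceil2L/\ln L\rceil$ and $\alpha:=\Lambda^{-6}$. For every fixed $C$ we have $(C/N)^N=o(\eps)$ as $\eps\to0$. Also, $\eps$ is eventually smaller than any fixed power of $\Lambda^{-1}$.

\emph{The first medium.} Apply Lemma \ref{solve}(b) with $j=1$ and $\mathbf y=(e^{i\alpha}-1)\cF_1(q_0)$, for which $|\mathbf y|\le\alpha\Lambda\beta$. We obtain a radial $q_1=q_0+w_1$ with $\|w_1\|_{C^p}\le2\alpha/\Lambda$ and $\cF_1(q_1)=e^{i\alpha}\cF_1(q_0)$. For radial $q$, separation of variables shows that the matrix $T_q(\psi_{lm},\ov{\psi_{l'm'}})$ is diagonal, with entries that depend only on $l$. Hence
\begin{equation}\label{T1}
T_{q_1}=e^{i\alpha}T_{q_0}\quad\mbox{on }\cH_N\times\cH_N.
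\end{equation}

\emph{The second medium.} Apply Lemma \ref{solve}(b) with $j=2$ and
\[
\mathbf y=(e^{-i\alpha}-1)\big(\mathbf b+\cF_2(q_1)\big)+\cF_2(q_1)-\cF_2(q_0).
\]
This is allowed because $|\mathbf y|\le\alpha(\Lambda+2\beta\Lambda)+2\alpha\le2\alpha\Lambda\le\beta/(2\Lambda)$. We obtain $q_2=q_0+w_2$ with $\mathbf b+\cF_2(q_1)=e^{i\alpha}(\mathbf b+\cF_2(q_2))$. In other words,
\begin{equation}\label{v12}
\phi(z_0)+T_{q_1}(\phi,\Phi_0)=e^{i\alpha}\big(\phi(z_0)+T_{q_2}(\phi,\Phi_0)\big),\qquad\phi\in\cH_N.
\end{equation}
We now use Mandache's observation \cite{Man}. The operator $G$ and multiplication by $q_0$ preserve frequencies, while multiplication by $w_2$ raises them by more than $2N$. Functions in $\cH_N$ have frequencies at least $-N$. So for $\phi,\psi\in\cH_N$, each integrand in the expansion of \eqref{born} that contains $w_2$ has only positive frequencies, and its integral is zero. Thus
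\begin{equation}\label{T2}
T_{q_2}=T_{q_0}\quad\mbox{on }\cH_N\times\cH_N.
\end{equation}

\emph{Comparison.} The $w_j$ are supported where $q_0=i\beta$, and $|w_j|\le\beta$. Hence $\im q_j\ge0$. Since $\|q_j\|_{C^p}\le C\beta\to0$, the other a priori conditions hold for small $\eps$. Replace the plane waves by their truncations and use \eqref{JA} with $b=\rho$. Then \eqref{T1}--\eqref{T2} give, for small $\eps$,
\[
\|f_1-e^{i\alpha}f_2\|_\infty\le\eps,\qquad\|v_1-e^{i\alpha}v_2\|_\infty\le\eps.
\]
By \eqref{A}, $|A_1-e^{i\alpha}A_2|\le(1+|\tau|)\eps$, which proves the first assertion. By \eqref{T2}, \eqref{JA} and \eqref{born},
\[
f_2(-\theta,\theta)=T_{q_0}(e_{-\theta},e_\theta)+O(\eps)=ik^2\beta\int\chi_0\,dy+O(\beta^2).
\]
Therefore $\|f_1-f_2\|_\infty\ge c\alpha\beta-\eps\ge\Lambda^{-10}\ge\om(\eps)^C$.
\end{proof}

Theorems \ref{fixed} and \ref{lower} together show that the logarithm of the worst case error in {\bf (PR)} on $\cA(R,M)$ is comparable to $-L/\ln L$. For $\rho>3R$ this order is attained with one strength, and no bounded set of strengths improves it. In particular, no H\"older estimate holds on this class.

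\section{Lipschitz stability for non-absorbing obstacles}\label{loss}

The two patterns in Theorem \ref{lower} differ essentially by a constant phase factor. Without absorption, conservation of energy detects such a factor. Spectral properties of the far field operator were used for a similar purpose in the uniqueness proof of \cite{XZZ}.

Let $(Fg)(\hat x):=\int_\Sp u_D^\infty(\hat x,\theta)g(\theta)\,ds(\theta)$. For a non-absorbing scatterer, $F$ is a compact normal operator on $L^2(\Sp)$, and
\begin{equation}\label{energy}
\im(Fg,g)=\kappa\|Fg\|^2,\qquad g\in L^2(\Sp),
\end{equation}
where $\kappa>0$ depends only on $n$ and $k$; see \cite{CK,KG}.

\begin{lemma}\label{obs}
Let $D$ be a nonempty non-absorbing obstacle. Then $f(\xi,\cdot)\not\equiv0$ for every $\xi\in\Sp$, and $F$ has two distinct nonzero eigenvalues.
\end{lemma}

\begin{proof}
If $f(\xi,\cdot)\equiv0$, then symmetry and Rellich's lemma show that $e_\xi$ satisfies the boundary condition. This is impossible in the sound-soft case. Otherwise $ik\,\xi\cdot\nu+\lambda=0$ with real $\lambda$, so $\xi\cdot\nu=0$ almost everywhere. This contradicts $\int_{\pa D}(\xi\cdot x)(\xi\cdot\nu)\,ds=|D|$.

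Similarly, if $Fg=0$, then the Herglotz wave with density $g$ solves the homogeneous interior boundary value problem. The solutions of that problem form a finite dimensional space, and so does $\ker F$. Thus the compact normal operator $F$ has infinite rank, and hence infinitely many distinct eigenvalues.
\end{proof}

\begin{theorem}\label{lip}
Let $D_1\in\cA(R,M)$ be a nonempty non-absorbing obstacle, and let $\tau_1,\tau_2,\tau_3\in\C$ be non-collinear. There are $\rho_0$ and $C$, depending only on $D_1,k,R,M$ and the strengths, such that
\[
\|u^\infty_{D_1}-u^\infty_{D_2}\|_\infty\le C\max_{l=1,2,3}\Big\||u^\infty_{D_1\cup\{z_0\}}(\cdot,\cdot,\tau_l)|-|u^\infty_{D_2\cup\{z_0\}}(\cdot,\cdot,\tau_l)|\Big\|_\infty
\]
for all $|z_0|\ge\rho_0$ and all non-absorbing $D_2\in\cA(R,M)$.
\end{theorem}

\begin{proof}
Let $\eps$ be the maximum on the right. Take $\rho_0$ so large that $1/2\le|v_j|\le3/2$. By Lemma \ref{obs}, analyticity and compactness,
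\begin{equation}\label{mV}
m(V):=\min_{\xi\in\Sp}\max_{\theta\in V}|f_1(\xi,\theta)|>0
\end{equation}
for every closed set $V\subset\Sp$ with nonempty interior.

\emph{Step 1: the product $\ov vf$.} Let $\tau_0$ and $r$ be the center and the radius of the circle through the three strengths. Put $A^0:=A(\cdot,\cdot,\tau_0)$, $X:=A^0\,\ov{v(\xi)E(\theta)}$ and $S:=|A^0|^2+r^2|v(\xi)|^2$. By \eqref{A},
\[
|A(\cdot,\cdot,\tau_l)|^2=S+2\re\big(\ov{(\tau_l-\tau_0)}X\big),\qquad l=1,2,3.
\]
This real linear system for $(S,\re X,\im X)$ is invertible because the strengths are not collinear. So $S_1-S_2$ and $X_1-X_2$ are $O(\eps)$. We claim that
\begin{equation}\label{vf2}
\ov{v_1(\xi)}f_1-\ov{v_2(\xi)}f_2=O(\eps).
\end{equation}
Since $\ov{v(\xi)}f=E(\theta)(X-\tau_0|v(\xi)|^2)$, this is clear if $\tau_0=0$. Let $\tau_0\ne0$. Subtracting the identities $|X_j|^2=(S_j-r^2|v_j|^2)|v_j|^2$ gives
\[
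\big(|v_1(\xi)|^2-|v_2(\xi)|^2\big)Z(\xi,\theta)=O(\eps),\qquad Z:=|f_1+\tau_0v_1(\xi)E(\theta)|^2-r^2|v_2(\xi)|^2.
\]
In $Z$, replace $f_1$ by the polynomial $\tilde f_1$ of \eqref{tilde}, and apply Lemma \ref{carrier} in $\theta$. The coefficient of $E^{-1}$ is $\ov{\tau_0v_1(\xi)}\tilde f_1(\xi,\cdot)$. Hence $\max_\theta|Z(\xi,\theta)|\ge|\tau_0|m(\Sp)/4-o(1)$ as $\rho\to\infty$, uniformly in $\xi$ and $D_2$. After enlarging $\rho_0$ we get $|v_1|^2-|v_2|^2=O(\eps)$, and \eqref{vf2} follows.

\emph{Step 2: reciprocity.} Let $\mu:=\ov{v_1}/\ov{v_2}$, so that $1/3\le|\mu|\le3$. By \eqref{vf2}, $f_2=\mu(\xi)f_1+O(\eps)$. Both $f_1$ and $f_2$ are symmetric, so
\[
f_1(\xi,\theta)\big(\mu(\xi)-\mu(\theta)\big)=O(\eps).
\]
Fix $\xi_0\in\Sp$ and a closed cap $V$ on which $f_1(\xi_0,\cdot)$ has no zero, and let $\mu_0:=\mu(\xi_0)$. Then $\mu=\mu_0+O(\eps)$ on $V$. By \eqref{mV}, the same holds on all of $\Sp$. Thus $f_2=\mu_0f_1+O(\eps)$.

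\emph{Step 3: conservation of energy.} Let $F_1g=tg$ with $t\ne0$ and $\|g\|=1$. Then $F_2g=\mu_0tg+O(\eps)$. Applying \eqref{energy} to $F_1$ and $F_2$ gives
\[
\im\frac1t=-\kappa,\qquad\im\frac1{\mu_0t}=-\kappa+O(\eps).
\]
Hence $\im\big((\mu_0^{-1}-1)/t\big)=O(\eps)$. Use this for the two eigenvalues from Lemma \ref{obs}. Their reciprocals are distinct points of the line $\im z=-\kappa$, so they are linearly independent over $\R$. It follows that $\mu_0=1+O(\eps)$, and therefore $f_2=f_1+O(\eps)$.
\end{proof}

\begin{remark}
The proof also applies when $D_1$ is a non-absorbing medium with the two properties in Lemma \ref{obs}. We do not know whether one strength gives H\"older stability for non-absorbing scatterers, or whether Theorem \ref{fixed}(i) holds for $R<\rho\le3R$. No optimality is claimed for the remainder in Theorem \ref{far}.
\end{remark}

\end{document}
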